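\documentclass[runningheads,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\hat{\mathbb{E}}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\pen}{\mathrm{pen}}

\title{Gaussian priors with too many factors: exact risk, and when a hierarchy is needed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Gaussian priors with too many factors}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Bayesian estimators of a low-rank matrix often write it as $MN^T$, with $k$ Gaussian columns in each factor. As the rank is unknown, $k$ is taken large and the variances of the columns receive a hyperprior. We ask what is lost when these variances are simply fixed. In reduced rank regression, we determine the worst-case risk of the posterior mean, with no logarithmic factor and no bound on the signal, and with the exact leading constant for orthogonal designs. For $d\times d$ matrices of rank $r$ and the best common variance, this risk is of order $rd+(rkd)^{2/3}$. Superfluous factors are thus harmless up to $k\asymp\sqrt{rd}$, and no further. For $q\times m$ matrices, with $m\leq q$ and $k=m$, fixed variances can give the minimax rate at all ranks simultaneously if and only if $q\gtrsim m^{3/2}$. For square matrices the best choice loses a factor of order $d^{1/3}$.
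\\
\\
{\bf Keywords:} Bayesian inference, matrix factorization, reduced rank regression, overparametrization, minimax rates, adaptation.
\end{abstract}

\section{Introduction}

A standard way to put a prior on a low-rank matrix is to write it as $MN^T$, where $M$ and $N$ have $k$ Gaussian columns. Geweke~\cite{Geweke} gives the same variance to all columns, and Lim and Teh~\cite{Lim} allow one variance per column. In his survey, Alquier~\cite{Alquier} points out a difficulty with each prior: the first requires a choice of $k$, the second a choice of the variances. He then studies the hierarchical prior of~\cite{Babacan}, where the variances are random, and shows that it adapts to the rank up to logarithms, for signals of controlled size.

This leaves a simple question. How much does one lose by taking $k$ too large and keeping the variances fixed? There are reasons to expect either answer. On the one hand, the posterior mode is then a nuclear norm estimator, which is rate optimal for well-conditioned designs~\cite{KLT}. On the other hand, the prior has no way to switch a column off, and the analogous Bayesian lasso is known to be suboptimal~\cite{Castillo}.

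We answer this question with matching upper and lower bounds. The risk of the posterior mean is the sum of a bias, governed by the $r$ largest variances, and of a term due to the noise fitted by all the columns together. The second term is quadratic in the prior variance of the entries of $MN^T$. For this reason a large excess of factors is harmless, and for sufficiently rectangular matrices no hierarchy is needed. For square matrices, however, every choice of fixed variances loses a power of the dimension at some rank.

Section~\ref{section_model} describes the model, the priors and earlier work. Section~\ref{section_theory} contains the results and their proofs.

\section{Model and priors}
\label{section_model}

We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms, $|\cdot|$ for the Euclidean norm, and $s_1(\cdot)\geq s_2(\cdot)\geq\dots$ for the singular values, completed by zeros.

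\subsection{Reduced rank regression}

The data are a deterministic $\ell\times p$ matrix $X$ and
$$ Y=XB+\mathcal{E}, $$
where $B$ is an unknown $p\times m$ matrix and $\mathcal{E}$ has i.i.d.\ $\mathcal{N}(0,\sigma^2)$ entries, with $\sigma$ known. We put
$$ q=\rank(X),\qquad n=m+q. $$
The minimax risk for the loss $\|X\hat B-XB\|_F^2$ over matrices of rank at most $r\leq\min(m,q)$ is of order $\sigma^2rn$, and rank penalization attains it without knowledge of $r$~\cite{Bunea}.

The scale of $X$ can be absorbed in the prior, so we assume that $\|X\|=1$. We denote by $\alpha\in(0,1]$ the smallest nonzero eigenvalue of $X^TX$.

\subsection{Priors with fixed variances}

Let $1\leq k\leq\min(m,q)$ and $\gamma_1\geq\dots\geq\gamma_k>0$. Under the prior $\pi$, the columns of $M$ and $N$ are independent, with
$$ M_j\sim\mathcal{N}(0,\gamma_jI_p),\qquad N_j\sim\mathcal{N}(0,\gamma_jI_m). $$
This is the prior of~\cite{Babacan,Alquier} without its hyperprior. Equal variances give the prior of~\cite{Geweke}. Allowing different variances for $M_j$ and $N_j$, as in~\cite{Lim}, gives nothing more, because the law of $M_jN_j^T$ depends only on their product.

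For $\lambda>0$, the tempered posterior and its mean are
$$ \hat\rho({\rm d}(M,N))\propto e^{-\lambda\|Y-XMN^T\|_F^2}\,\pi({\rm d}(M,N)),
\qquad \hat B=\int MN^T\,{\rm d}\hat\rho. $$
We put
$$ T=\frac1{2\lambda},\qquad t=\frac{T}{\sigma^2},\qquad \kappa_j=\frac{T}{\gamma_j}, $$
so that $\kappa_1\leq\dots\leq\kappa_k$. Throughout the paper, $0<t\leq2$. The true posterior corresponds to $t=1$, the choice $\lambda=1/(4\sigma^2)$ of~\cite{Alquier} to $t=2$, and cold posteriors to $t<1$.

We study the risk $\mathcal{R}(B)=\E\|X\hat B-XB\|_F^2$ and, for comparison, the risk of one draw from $\hat\rho$:
$$ R_r=\sup_{\rank(B)\leq r}\mathcal{R}(B),\qquad
D_r=\sup_{\rank(B)\leq r}\E\int\|XMN^T-XB\|_F^2\,{\rm d}\hat\rho. $$

\subsection{Earlier results on low-rank priors}

The rank-adaptive bounds of~\cite{Alquier,Mai,Dalalyan} concern hierarchical or heavy-tailed priors. They rest on PAC-Bayesian inequalities such as the one in~\cite{DT}, contain logarithms, and depend on the size of $B$. They are upper bounds, and do not say whether a simpler prior would do as well.

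Superfluous factors have been studied in other regimes. Aoyagi and Watanabe~\cite{Aoyagi} compute their asymptotic effect when the dimensions are fixed. Nakajima and Sugiyama~\cite{Nakajima} describe how the mode and the variational approximation shrink singular values. Niu et al.~\cite{Niu} obtain the limiting error of a posterior mean with misspecified rank in a symmetric model, where the true and assumed ranks stay fixed. In a factor model, Mauri and Dunson~\cite{Mauri} let the number of factors grow like the power $2/5$ of the sample size, with variances estimated from the data.

The closest work in spirit is that of Dalalyan, Grappin and Paris~\cite{DGP}. For the log-concave prior built on the nuclear norm, they show that the posterior mean satisfies the oracle inequality of the mode up to a term of order $Tmq$. For $d\times d$ matrices this gives the optimal rate when $t\lesssim r/d$. For sparse vectors, it is known that the mode can be rate optimal while the posterior is not~\cite{Castillo}, and that the same can happen for the mean~\cite{Mismer}. To our knowledge, the worst-case risk under the Gaussian factor priors above, whose posterior is not log-concave, has not been determined.

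\section{Theoretical analysis}
\label{section_theory}

Below, $c$ and $C$ are positive absolute constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\alpha$.

\subsection{Theorems}

We put
$$ S_r=\sum_{j=1}^r\kappa_j^2,\qquad h=\sum_{j=1}^k\frac{T}{\kappa_j^2},\qquad
\bar\sigma=\sigma\Bigl(1+4\sqrt{1/\alpha-1}\Bigr),\qquad \delta=\frac{\bar\sigma^2n}{\kappa_1^2}. $$
Note that $Th=\sum_j\gamma_j^2$ is the prior variance of an entry of $MN^T$.

\begin{thm}
\label{thm_main}
Let $1\leq r\leq k$. If $\delta\leq1/16$, then
\begin{equation}
\label{eq_main}
\frac{S_r+\alpha^2\sigma^2mq\,h^2}{1+C\delta}\;\leq\;R_r\;\leq\;
(1+C\delta^{1/3})\left(\frac{S_r}{\alpha}+\bar\sigma^2mq\,h^2\right).
\end{equation}
For arbitrary variances,
\begin{equation}
\label{eq_all}
R_r\geq c\Biggl\{S_r+\sigma^2rn+\alpha^2\sigma^2mq\Biggl(\sum_{j=1}^k\frac{T}{\kappa_j^2+Tn}\Biggr)^2\Biggr\}.
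\end{equation}
\end{thm}

When $\alpha=1$ and $\delta\to0$, we thus have $R_r\sim S_r+\sigma^2mq\,h^2$, uniformly in all the other parameters. The next result gives the cost of superfluous factors in Geweke's prior.

\begin{thm}
\label{thm_geweke}
Let $\gamma_1=\dots=\gamma_k=\gamma$ and $1\leq r\leq k$. Then
$$ \inf_{\gamma>0}R_r\asymp\sigma^2\Bigl\{rn+(r^2k^2t^2mq)^{1/3}\Bigr\}. $$
If $\alpha=1$ and $k^2t^2mq/(rn^3)\to\infty$, then
$$ \inf_{\gamma>0}R_r\sim 3\cdot2^{-2/3}\,\sigma^2(r^2k^2t^2mq)^{1/3}. $$
For $1\leq t\leq2$, we also have
$$ \inf_{\gamma>0}D_r\asymp\sigma^2\Bigl\{rn+(rkmq)^{1/2}\Bigr\}. $$
\end{thm}

Unequal variances can be tailored to one value of $r$. The last result shows that they do not help when $r$ is unknown.

\begin{thm}
\label{thm_adapt}
Let $L=1+(k^2t^2mq)^{1/3}/n$. Then
\begin{equation}
\label{eq_adapt}
\inf_{\gamma_1,\dots,\gamma_k}\;\max_{1\leq r\leq k}\;\frac{R_r}{\sigma^2rn}\asymp L.
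\end{equation}
More precisely:
\begin{itemize}
\item[(a)] The choice $\kappa_j^2=16\bar\sigma^2nL$ for all $j$ attains this order. If $k=\min(m,q)$, it gives, for every $B$,
$$ \mathcal{R}(B)\lesssim\inf_{B'}\Bigl\{\|XB'-XB\|_F^2+L\sigma^2n\,\bigl(1+\rank(B')\bigr)\Bigr\}. $$
\item[(b)] There is a matrix $B^*$ of rank $k$, with $\|XB^*\|=\sigma\sqrt{nL}$, such that for all variances
$$ \max\left\{1,\ \frac{\mathcal{R}(0)}{\sigma^2n},\ \frac{\mathcal{R}(B^*)}{\sigma^2kn}\right\}\gtrsim L. $$
\end{itemize}
\end{thm}

\begin{rmk}
Take $X=I_d$, $m=d$ and $\sigma=t=1$. Under Geweke's prior, the posterior mean can be rate optimal if and only if $k\lesssim\sqrt{rd}$. In that range the value $\kappa_j=4\sqrt n$, which does not depend on $r$, is suitable. A posterior draw can be rate optimal only if $k\lesssim r$. For $k=d$, the best worst-case risks are of the following orders (the first is classical~\cite{KLT}):
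$$ \text{mode: } rd,\qquad \text{mean: } r^{2/3}d^{4/3},\qquad \text{draw: } r^{1/2}d^{3/2}. $$
In particular, the rate of the mean cannot be obtained by bounding the posterior average of the loss.
\end{rmk}

\begin{rmk}
For $k=\min(m,q)$ and $1\leq t\leq2$,
$$ L\asymp1+\frac{\min(m,q)}{\max(m,q)^{2/3}}. $$
If $\max(m,q)\gtrsim\min(m,q)^{3/2}$, the plain Gaussian prior therefore matches the rate of~\cite{Bunea} at every rank, without the logarithms and the terms $\|M\|_F^2+\|N\|_F^2$ of~\cite{Alquier}. Now take $X=I_d$, $m=k=d$, $\sigma=1$ and $t=2$. Theorem~1 of~\cite{Alquier} bounds the risk under the hierarchical prior by $C(1+\rank(B))\,d\log d$ whenever $\|B\|\leq d$. For large $d$, this covers both matrices in part (b), and any fixed variances lose a factor of order $d^{1/3}$ at one of them. So the hierarchy brings a polynomial gain for square matrices.
\end{rmk}

\begin{rmk}
Cooling is an alternative to the hierarchy. For $m=q=k=d$ we have $L\asymp1+(t^2d)^{1/3}$. Adaptation with fixed variances is then possible if and only if $t\lesssim d^{-1/2}$.
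\end{rmk}

\begin{rmk}
We do not claim that the dependence on $\alpha$ is optimal. It disappears if the prior is changed to $M_j\sim\mathcal{N}(0,\gamma_j(X^TX)^+)$, where $(X^TX)^+$ is the pseudo-inverse. Indeed $XM_j$ is then isotropic in the range of $X$, so all the results hold with $\alpha=1$, for every design.
\end{rmk}

\subsection{Proofs}

The upper bound rests on a stability property: conditionally on some rows of $M$ and $N$, the other rows follow a posterior of the same form in smaller dimension. We use it for the identity design, and pass to general designs with the orthogonal data augmentation of~\cite{Ghosh}. The lower bounds use integration by parts under the posterior, a tool that is also central in~\cite{DGP}.

Write $X=O_1DO_2^T$, where $D$ is $q\times q$ diagonal and $O_1,O_2$ have orthonormal columns. After replacing $Y$, $M$, $B$ by $O_1^TY$, $O_2^TM$, $O_2^TB$, we may assume that $\ell=p=q$ and that $X$ is diagonal, with entries in $[\sqrt\alpha,1]$.

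The letters $G,G',G_1,\dots$ denote matrices with i.i.d.\ $\mathcal{N}(0,1)$ entries. If $G$ is $i\times j$, then $\mathbb{P}(\|G\|>\sqrt i+\sqrt j+x)\leq e^{-x^2/2}$ for $x>0$~\cite{Davidson}. We always have $i+j\leq n$, so
\begin{equation}
\label{eq_gauss}
\mathbb{P}(\|G\|^2>8n)\leq e^{-n},\qquad \E\|G\|^4\leq Cn^2.
\end{equation}

We write $\Ep$ for the expectation under $\hat\rho$, the data being fixed. Let $K={\rm diag}(\kappa_1,\dots,\kappa_k)$ and
\begin{gather*}
\beta=MN^T,\qquad W=XMK^{-1/2},\qquad V=NK^{1/2},\\
\Omega=(I+WW^T)^{-1},\qquad H=I-\Omega.
\end{gather*}
Then $X\beta=WV^T$ and $0\preceq H\preceq I$. The density of $\hat\rho$ is proportional to $e^{-U/T}$, where
\begin{align*}
U&=\tfrac12\|Y-X\beta\|_F^2+\pen(M,N),\\
\pen(M,N)&=\tfrac12\sum_{j=1}^k\kappa_j(|M_j|^2+|N_j|^2)=\tfrac12\|X^{-1}WK\|_F^2+\tfrac12\|V\|_F^2.
\end{align*}
Completing the square in $V$ shows that, in law and conditionally on $W$,
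\begin{align}
\label{eq_V}
V&=Y^TW(I+W^TW)^{-1}+\sqrt T\,G\,(I+W^TW)^{-1/2},\\
\label{eq_beta}
X\beta&=HY+\sqrt T\,H^{1/2}G'.
\end{align}
It also shows that the marginal density of $W$ is
\begin{equation}
\label{eq_W}
f(W)\propto\det(I+WW^T)^{-m/2}\exp\left\{-\frac{\Tr(Y^T\Omega Y)+\|X^{-1}WK\|_F^2}{2T}\right\}.
\end{equation}

We first prove four lemmas. The first two give upper bounds.

\begin{lem}
\label{lem_square}
Let the data be any $r\times r$ matrix $A$, with design $I_r$ and any number $k\geq r$ of factors. For $0<\epsilon\leq1$,
$$ \Ep\|A-\beta\|_F^2\leq(1+\epsilon)^2S_r+CTr^2/\epsilon^2. $$
\end{lem}

\noindent\textit{Proof of Lemma~\ref{lem_square}.}
Conditioning on the columns of index $j>r$ replaces $A$ by $A-\sum_{j>r}M_jN_j^T$. The bound does not depend on $A$, so we may assume that $k=r$. By~\eqref{eq_beta}, $\Ep\|A-\beta\|_F^2\leq\Ep\|\Omega A\|_F^2+Tr^2$.

Let $\Psi$ be the map on invertible $r\times r$ matrices that keeps the singular vectors and replaces each singular value $s$ by
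$$ \psi(s)=\Bigl(s^2+\epsilon+\frac{\epsilon^2s}{1+s}\Bigr)^{1/2}. $$
We have $\psi'(s)\geq\epsilon^2/(8\sqrt3)$ for $s\leq1$, and $\psi'(s)\geq1/\sqrt3$ for $s\geq1$. In particular $\Psi$ is injective. In singular value coordinates, Lebesgue measure is proportional to $\prod_{i<j}|s_i^2-s_j^2|\,{\rm d}s$ times Haar measures~\cite{Edelman}. As $\psi(s)^2-s^2$ is increasing, the Jacobian of $\Psi$ is
$$ \prod_i\psi'(s_i)\prod_{i<j}\frac{\psi(s_i)^2-\psi(s_j)^2}{s_i^2-s_j^2}\geq\Bigl(\frac{\epsilon^2}{14}\Bigr)^r. $$
Hence $\int f(\Psi(W))\,{\rm d}W\leq(14/\epsilon^2)^r$, and Jensen's inequality gives
\begin{equation}
\label{eq_jensen}
\Ep\log\frac{f(\Psi(W))}{f(W)}\leq r\log\frac{14}{\epsilon^2}.
\end{equation}
Now $\epsilon\leq\psi(s)^2-s^2\leq\epsilon(1+\epsilon)$. So $\Psi$ increases $\|WK\|_F^2=\Tr(K^2W^TW)$ by at most $\epsilon(1+\epsilon)S_r$, and $\log\det(I+WW^T)$ by at most $\epsilon(1+\epsilon)r$. It decreases $\Omega$ by at least $\frac{\epsilon}{1+\epsilon}\Omega^2$, because
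$$ \frac1{1+s^2}-\frac1{1+s^2+\epsilon}\geq\frac{\epsilon}{(1+\epsilon)(1+s^2)^2}. $$
From~\eqref{eq_W} and~\eqref{eq_jensen} we obtain
$$ \frac{\epsilon}{1+\epsilon}\,\Ep\|\Omega A\|_F^2\leq\epsilon(1+\epsilon)(S_r+Tr^2)+2Tr\log\frac{14}{\epsilon^2}, $$
and the lemma follows. $\square$

\begin{lem}
\label{lem_identity}
Let the data be any $q\times m$ matrix $A$, with design $I_q$. Let $P$ be an orthogonal projection of $\mathbb{R}^m$ of rank $r\in\{0,\dots,k\}$, and put $Q=I-P$ and $\zeta=\|AQ\|$. Let $w=\min\{1,\,h/(1-\zeta^2/\kappa_1^2)\}$ if $\zeta<\kappa_1$, and $w=1$ otherwise. Then, for $0<\epsilon\leq1$,
\begin{align}
\label{eq_a}
\|(\Ep\beta)Q\|_F^2&\leq r\zeta^2+w^2\|AQ\|_F^2,\\
\label{eq_b}
\Ep\|\beta Q\|_F^2&\leq r(\zeta^2+Tm)+w(\|AQ\|_F^2+Tmq),\\
\label{eq_c}
\Ep\|(A-\beta)P\|_F^2&\leq(1+\epsilon)^2\Bigl(1+C\frac{\zeta^2+Tn}{\kappa_1^2}\Bigr)^2S_r+Cr\Bigl(\zeta^2+\frac{Tn}{\epsilon^2}\Bigr).
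\end{align}
\end{lem}

\noindent\textit{Proof of Lemma~\ref{lem_identity}.}
By orthogonal invariance, we may assume that $A$ is diagonal, with entries $a_i=s_i(A)$. Since $\rank(AP)\leq r$, we have $a_i\leq\zeta$ for $i>r$. The two factors now play symmetric roles. Put $W'=NK^{-1/2}$ and $H'=I-(I+W'W'^T)^{-1}$. Conditionally on $N$, we have in law
\begin{align}
\label{eq_Vp}
MK^{1/2}&=AW'(I+W'^TW')^{-1}+\sqrt T\,G\,(I+W'^TW')^{-1/2},\\
\label{eq_betap}
\beta&=AH'+\sqrt T\,G'H'^{1/2}.
\end{align}
The posterior is invariant under a simultaneous change of sign of the $i$-th rows of $M$ and $N$ (or of the only one that exists). Therefore $\Ep H$, $\Ep H'$ and $\Ep(A-\beta)^T(A-\beta)$ are diagonal.

Let $w_i=\Ep H_{ii}\in[0,1]$. From $\Ep\beta=(\Ep H)A=A\,\Ep H'$ we get $\Ep H'_{ii}=w_i$ whenever $a_i>0$. Next, $H\preceq WW^T$ and $W=(MK^{1/2})K^{-1}$. By~\eqref{eq_Vp}, given $N$, the $i$-th row of $W$ has total variance at most $T\,\Tr(K^{-2})=h$. Its mean is zero if $a_i=0$, and has squared norm at most $a_i^2H'_{ii}/\kappa_1^2$ otherwise. Thus
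$$ w_i\leq h+\frac{a_i^2}{\kappa_1^2}\,w_i, $$
and so $w_i\leq w$ for $i>r$. By~\eqref{eq_beta} and $H^2\preceq H$,
\begin{align*}
\|(\Ep\beta)Q\|_F^2&=\sum_iw_i^2|e_i^TAQ|^2,\\
\Ep\|\beta Q\|_F^2&\leq\sum_iw_i\bigl(|e_i^TAQ|^2+Tm\bigr).
\end{align*}
Splitting these sums at $i=r$ gives~\eqref{eq_a} and~\eqref{eq_b}.

We turn to~\eqref{eq_c}, for $r\geq1$. Let $M_{(1)},N_{(1)}$ be the first $r$ rows of $M,N$, and $M_{(2)},N_{(2)}$ the other rows. Split $A$ and $\beta$ into blocks accordingly. Let $b_i=\Ep|(A-\beta)e_i|^2$. By~\eqref{eq_beta}, $b_i\leq\zeta^2+Tq$ for $i>r$. By~\eqref{eq_betap}, $\Ep\|\beta_{21}\|_F^2\leq r(\zeta^2+Tq)$. As $0\leq P_{ii}\leq1$ and $\sum_iP_{ii}=r$,
\begin{equation}
\label{eq_block}
\Ep\|(A-\beta)P\|_F^2=\sum_iP_{ii}b_i\leq\Ep\|A_{11}-\beta_{11}\|_F^2+2r(\zeta^2+Tq).
\end{equation}

We condition on $M_{(2)}$ and $N_{(2)}$, and put $K_1=K+N_{(2)}^TN_{(2)}$ and $K_2=K+M_{(2)}^TM_{(2)}$. Up to a constant, $2U$ equals
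$$ \|A_{11}-M_{(1)}N_{(1)}^T\|_F^2+\Tr(M_{(1)}K_1M_{(1)}^T)+\Tr(N_{(1)}K_2N_{(1)}^T). $$
Write $K_1^{1/2}K_2K_1^{1/2}=O\tilde K^2O^T$, with $O$ orthogonal and $\tilde K$ diagonal with entries $0<\tilde\kappa_1\leq\dots\leq\tilde\kappa_k$. The matrix $Z=K_1^{1/2}O\tilde K^{-1/2}$ satisfies
$$ Z^{-1}K_1Z^{-T}=Z^TK_2Z=\tilde K. $$
The factors $M_{(1)}Z$ and $N_{(1)}Z^{-T}$ still have product $\beta_{11}$, and they follow the posterior of Lemma~\ref{lem_square} with $\tilde K$ in place of $K$. Hence
\begin{equation}
\label{eq_cond}
\Ep\|A_{11}-\beta_{11}\|_F^2\leq(1+\epsilon)^2\,\Ep\sum_{j\leq r}\tilde\kappa_j^2+CTr^2/\epsilon^2.
\end{equation}

Let $x_1=\|N_{(2)}K^{-1/2}\|^2$ and $x_2=\|M_{(2)}K^{-1/2}\|^2$, so that $K_i\preceq(1+x_i)K$. The ordered eigenvalues of a product of two positive definite matrices are monotone in each of them. Therefore $\tilde\kappa_j^2\leq(1+x_1)(1+x_2)\kappa_j^2$. By~\eqref{eq_V} and~\eqref{eq_Vp}, each $x_i$ is stochastically dominated by a variable $(\zeta+\sqrt T\|G\|)^2/\kappa_1^2$. The Cauchy--Schwarz inequality and~\eqref{eq_gauss} give
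$$ \Ep(1+x_1)(1+x_2)\leq\bigl(1+C(\zeta^2+Tn)/\kappa_1^2\bigr)^2. $$
Together with~\eqref{eq_block} and~\eqref{eq_cond}, this proves~\eqref{eq_c}. $\square$

\medskip

The next two lemmas give lower bounds, for a general design and arbitrary variances. Let $P_r$ be the projection of $\mathbb{R}^m$ on the first $r$ coordinates, and $Q_r=I-P_r$. For $y\geq0$, put
$$ g_r(y)=\frac1{1+4\eta}\sum_{j=r+1}^k\frac{T}{\kappa_j^2+Tn+y},\qquad \eta=\min\Bigl(1,\frac{Tn}{\kappa_1^2}\Bigr). $$

\begin{lem}
\label{lem_noise}
Let $0\leq r\leq k$. For any data $Y$,
\begin{equation}
\label{eq_trace}
\Ep\,\Tr H\geq\alpha q\,g_r(\|YQ_r\|^2).
\end{equation}
For any $B$ such that $BQ_r=0$,
\begin{equation}
\label{eq_noise}
\E\|X\hat BQ_r\|_F^2\geq\alpha^2\sigma^2(m-r)\,q\,g_r(0)^2.
\end{equation}
\end{lem}

\noindent\textit{Proof of Lemma~\ref{lem_noise}.}
We may assume that $r<k$. Let $\Ep'$ be the posterior expectation given the first $r$ rows of $V$. For $j=r+1,\dots,k$ in turn, choose a unit vector $z_j\in{\rm span}(e_1,\dots,e_j)$ orthogonal to these $r$ rows and to the vectors already chosen. This is possible as there are only $j-1$ constraints. We have $|Kz_j|\leq\kappa_j$ and, by~\eqref{eq_V}, $\Ep'|Vz_j|^2\leq\|YQ_r\|^2+Tm$.

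Fix $i\leq q$ and $j>r$. Let $\partial$ be the derivative with respect to $W$ in the direction $e_iz_j^T$, and let $v_j=T/(\kappa_j^2+Tn+\|YQ_r\|^2)$. Integration by parts gives
$$ \Ep'\Bigl(\frac{\partial U}{T}\Bigr)^2=\frac{\Ep'\partial^2U}{T}
=\frac{\Ep'|Vz_j|^2+|Kz_j|^2/X_{ii}^2}{T}\leq\frac1{\alpha v_j}. $$
Put $\phi_{ij}=e_i^T\Omega Wz_j$ and $\tilde H=W^T\Omega W$. Note that $0\preceq\tilde H\preceq I$ and $\Tr\tilde H=\Tr H$. Direct differentiation yields
$$ \partial\phi_{ij}=(1-H_{ii})(1-z_j^T\tilde Hz_j)-\phi_{ij}^2. $$
A second integration by parts gives $\Ep'\partial\phi_{ij}=\Ep'(\phi_{ij}\,\partial U/T)$. By the Cauchy--Schwarz inequality and $x^2\geq2x-1$,
$$ \Ep'\phi_{ij}^2\geq\alpha v_j(\Ep'\partial\phi_{ij})^2
\geq\alpha v_j\,\Ep'\bigl(1-2H_{ii}-2z_j^T\tilde Hz_j-2\phi_{ij}^2\bigr). $$
We sum over $i$ and $j$, and use $\sum_{i,j}\phi_{ij}^2\leq\|\Omega W\|_F^2\leq\Tr H$ and $v_j\leq\eta/n$:
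$$ \Ep'\,\Tr H\geq\alpha q\sum_{j>r}v_j-(2k+2q+2)\frac{\eta}{n}\,\Ep'\,\Tr H. $$
As $2k+2q+2\leq4n$, this proves~\eqref{eq_trace}.

Now let $BQ_r=0$. Then $Y_2=YQ_r=\mathcal{E}Q_r$ is independent of $YP_r$. Put $\xi=\Tr(Y_2^THY_2)$, and let $\Ep_0$ be the posterior expectation for the data $YP_r$. By~\eqref{eq_W}, passing from the data $YP_r$ to the data $Y$ reweights the law of $W$ by $e^{\xi/(2T)}$. This can only increase the mean of $\xi$, so
$$ \Tr(Y_2^TX\hat BQ_r)=\Ep\xi\geq\Ep_0\xi=\Tr\bigl(Y_2^T(\Ep_0H)Y_2\bigr). $$
By independence and~\eqref{eq_trace}, the expectation of the right-hand side is at least $\sigma^2(m-r)\alpha q\,g_r(0)$. Since $\E\|Y_2\|_F^2=\sigma^2(m-r)q$, the Cauchy--Schwarz inequality gives~\eqref{eq_noise}. $\square$

\begin{lem}
\label{lem_bias}
Let $1\leq r\leq k$. Then
\begin{equation}
\label{eq_bias}
\sup_{B:\,BQ_r=0}\E\|X(\hat B-B)P_r\|_F^2\geq S_r.
\end{equation}
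If $XB$ has upper left block $\theta I_r$, with $\theta>0$, and vanishes elsewhere, then
\begin{equation}
\label{eq_finite}
\sqrt{r\,\mathcal{R}(B)}\geq\frac12\sum_{j\leq r}\min(\kappa_j,\theta)-\frac{3\sigma^2nr}{\theta}.
\end{equation}
\end{lem}

\noindent\textit{Proof of Lemma~\ref{lem_bias}.}
Let $\Phi(B)=\sum_{j\leq k}\kappa_js_j(B)$. For any two matrices with $k$ columns,
\begin{equation}
\label{eq_pen}
\pen(M,N)\geq\sum_j\kappa_j|M_j||N_j|\geq\Phi(MN^T).
\end{equation}
This is known~\cite{Iglesias}, and we recall the argument. For each $l$, the sum $\sum_{j\geq l}|M_j||N_j|$ is at least the nuclear norm of $\sum_{j\geq l}M_jN_j^T$. This matrix differs from $MN^T$ by a matrix of rank at most $l-1$, so its nuclear norm is at least $\sum_{j\geq l}s_j(MN^T)$. It remains to multiply by $\kappa_l-\kappa_{l-1}$, with $\kappa_0=0$, and to sum over $l$.

To prove~\eqref{eq_bias}, denote its left-hand side by $\Lambda^2$, which we may assume finite. Let
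$$ F(B)=-T\,\E\log\int e^{-U/T}\,{\rm d}M\,{\rm d}N,\qquad Y=XB+\mathcal{E}. $$
The gradient in $Y$ of $-T\log\int e^{-U/T}$ is $Y-X\hat B=(\Ep\Omega)Y$, which grows at most linearly. So $\nabla F(B)=X\,\E(XB-X\hat B)$. As $\|X\|=1$, the function $F$ is $\Lambda$-Lipschitz for the Frobenius norm on the subspace $\{B:BQ_r=0\}$.

Let $B$ be diagonal, with nonzero entries $b_1>\dots>b_r>0$. We claim that
\begin{equation}
\label{eq_laplace}
F(\theta B)/\theta\to\Phi(B)=\sum_{j\leq r}\kappa_jb_j\qquad\text{as }\theta\to\infty.
\end{equation}
Here $O(\cdot)$ hides constants that do not depend on $\theta$, $\mathcal{E}$, $M$ or $N$. Let $M^0$ and $N^0$ be diagonal with nonzero entries $\sqrt{b_j}$. On the ball of radius $\theta^{-1/2}$ around $\sqrt\theta(M^0,N^0)$, we have $U\leq\theta\Phi(B)+O(1+\|\mathcal{E}\|_F^2)$. Hence $F(\theta B)\leq\theta\Phi(B)+O(\log\theta)$. Conversely, $\Phi$ is Lipschitz, so
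$$ \Phi(\beta)\geq\theta\Phi(B)-O(\|Y-X\beta\|_F+\|\mathcal{E}\|_F). $$
With~\eqref{eq_pen}, this gives, for any fixed $\epsilon\in(0,1)$,
$$ U\geq(1-\epsilon)\theta\Phi(B)-O(1+\|\mathcal{E}\|_F)+\epsilon\,\pen(M,N). $$
Hence $F(\theta B)\geq(1-\epsilon)\theta\Phi(B)-O(1)$, and~\eqref{eq_laplace} holds. It follows that the linear function $b\mapsto\sum_{j\leq r}\kappa_jb_j$ is $\Lambda$-Lipschitz on an open subset of $\mathbb{R}^r$. Thus $\Lambda^2\geq S_r$.

To prove~\eqref{eq_finite}, we use the blocks of the proof of Lemma~\ref{lem_identity} and the semi-inner product
$$ \langle A,A'\rangle_*=\sum_{i,j}\frac{\mathbf{1}_{i\leq r}+\mathbf{1}_{j\leq r}}{2}\,A_{ij}A'_{ij}. $$
Each entry $x$ of $M$ or $N$ satisfies $\Ep(x\,\partial U/\partial x)=T$. We sum over the $2kr$ entries of $M_{(1)}$ and $N_{(1)}$, and divide by two:
\begin{equation}
\label{eq_stein}
\Ep\,\pen(M_{(1)},N_{(1)})=krT+\Ep\langle Y-X\beta,X\beta\rangle_*.
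\end{equation}
Let $\Delta=X(\beta-B)$. On the right-hand side,
$$ \langle\mathcal{E}-\Delta,XB+\Delta\rangle_*\leq
\theta\,\Tr(\mathcal{E}_{11}-\Delta_{11})+\tfrac12\langle\mathcal{E},\mathcal{E}\rangle_*-\tfrac12\|\Delta_{11}\|_F^2. $$
On the left-hand side, put $\bar\kappa_j=\min(\kappa_j,\theta)$. We use~\eqref{eq_pen}, the fact that $X$ is a diagonal contraction, and Mirsky's inequality $\sum_j(s_j(\theta I_r+\Delta_{11})-\theta)^2\leq\|\Delta_{11}\|_F^2$:
\begin{align*}
\pen(M_{(1)},N_{(1)})&\geq\sum_{j\leq r}\bar\kappa_j\,s_j(\theta I_r+\Delta_{11})\\
&\geq\sum_{j\leq r}\Bigl(\theta\bar\kappa_j-\frac{\bar\kappa_j^2}{2}\Bigr)-\frac{\|\Delta_{11}\|_F^2}{2}
\geq\frac\theta2\sum_{j\leq r}\bar\kappa_j-\frac{\|\Delta_{11}\|_F^2}{2}.
\end{align*}
We insert both bounds in~\eqref{eq_stein} and average over the noise. Since $\E\langle\mathcal{E},\mathcal{E}\rangle_*=\sigma^2rn/2$,
$$ -\theta\,\Tr(\E\Ep\Delta_{11})\geq\frac\theta2\sum_{j\leq r}\bar\kappa_j-r\Bigl(kT+\frac{\sigma^2n}{4}\Bigr). $$
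The left-hand side is at most $\theta\sqrt{r\mathcal{R}(B)}$, and $kT+\sigma^2n/4\leq3\sigma^2n$. $\square$

\medskip

We can now prove the three theorems.

\medskip

\noindent\textit{Proof of Theorem~\ref{thm_main}.}
We start with the upper bound. Given $Y$, draw $(M,N)$ from $\hat\rho$. Put $X'=(I-X^2)^{1/2}$, take an independent $G$, and define
$$ Y'=X'\beta+\sqrt T\,G,\qquad A=XY+X'Y'. $$
The quantity $\|Y-X\beta\|_F^2+\|Y'-X'\beta\|_F^2-\|A-\beta\|_F^2$ does not depend on $\beta$. So, given $(Y,Y')$, the pair $(M,N)$ follows the posterior of Lemma~\ref{lem_identity} with data $A$.

Let $P$ be a projection of rank $r$, and let $Q$, $\zeta$, $w$ be as in that lemma. By~\eqref{eq_beta},
$$ A=(X+X'^2X^{-1}H)Y+\sqrt T\,X'^2X^{-1}H^{1/2}G'+\sqrt T\,X'G. $$
Both $\|X'\|$ and $\|X'^2X^{-1}\|$ are at most $u=\sqrt{1/\alpha-1}$. Moreover $(1+u)\sigma+2u\sqrt T\leq\bar\sigma$. So there are deterministic weights $\omega_i\geq0$ with sum $1$ such that
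\begin{equation}
\label{eq_AQ}
\|AQ\|_\bullet\leq(1+u)\|XBQ\|_\bullet+\bar\sigma\sum_{i=1}^3\omega_i\|G_i\|_\bullet,
\end{equation}
where $\|\cdot\|_\bullet$ is the operator or the Frobenius norm, and the $G_i$ are the $q\times m$ matrices $\mathcal{E}/\sigma$, $G'$ and $G$.

We also have $X^2(B-\beta)=(A-\beta)-(X\mathcal{E}+\sqrt TX'G)$. Hence
\begin{equation}
\label{eq_P}
\alpha\,\E\|X(\beta-B)P\|_F^2\leq(1+\epsilon)\,\E\|(A-\beta)P\|_F^2+3\Bigl(1+\frac1\epsilon\Bigr)\sigma^2qr.
\end{equation}
Since $\hat B=\E(\beta|Y)$, Jensen's inequality gives the same bound with $\hat B$ in place of $\beta$ on the left. With~\eqref{eq_a}, it also gives
\begin{equation}
\label{eq_Q}
\E\|X\hat BQ\|_F^2\leq\E\|\E(\beta|Y,Y')Q\|_F^2\leq\E\bigl(r\zeta^2+w^2\|AQ\|_F^2\bigr).
\end{equation}

Now let $\rank(B)\leq r$, and choose $P$ such that $BQ=0$. By~\eqref{eq_AQ} and~\eqref{eq_gauss},
$$ \E\|AQ\|_F^2\leq\bar\sigma^2mq,\qquad \E\zeta^4\leq C\bar\sigma^4n^2,\qquad \mathbb{P}(\zeta^2>8\bar\sigma^2n)\leq3e^{-n}. $$
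When $\zeta^2\leq8\bar\sigma^2n$, we have $w\leq h/(1-8\delta)\leq(1+16\delta)h$. On the complement we use $w\leq1$ and $\|AQ\|_F^2\leq n\zeta^2$. By the Cauchy--Schwarz inequality, this event contributes at most $C\bar\sigma^2n^2e^{-n/2}\leq C\bar\sigma^2$ to $\E(w^2\|AQ\|_F^2)$. Since $r\bar\sigma^2n\leq\delta S_r$, inequality~\eqref{eq_Q} becomes
$$ \E\|X\hat BQ\|_F^2\leq C\delta S_r+(1+16\delta)^2\bar\sigma^2mq\,h^2. $$
Next, \eqref{eq_P} and~\eqref{eq_c} with $\epsilon=\delta^{1/3}$ give
$$ \E\|X(\hat B-B)P\|_F^2\leq\E\|X(\beta-B)P\|_F^2\leq(1+C\delta^{1/3})S_r/\alpha. $$
The sum of these two bounds gives the upper bound in~\eqref{eq_main}. Using~\eqref{eq_b} instead of~\eqref{eq_a}, we get in the same way
\begin{equation}
\label{eq_draw}
D_r\leq C\bigl(S_r/\alpha+\bar\sigma^2mq\,h\bigr)\qquad\text{if }\delta\leq1/16.
\end{equation}

We turn to the lower bounds. The bound~\eqref{eq_noise} holds for every $B$ in the supremum of~\eqref{eq_bias}, so
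\begin{equation}
\label{eq_sum}
R_r\geq S_r+\alpha^2\sigma^2(m-r)q\,g_r(0)^2.
\end{equation}
Assume that $\delta\leq1/16$. As $Tn/\kappa_1^2\leq2\delta$, we have
$$ h\leq(1+C\delta)g_r(0)+rT/\kappa_1^2,\qquad h\leq mT/\kappa_1^2\leq2\delta. $$
Since $\sigma^2rq\leq\delta S_r$, both $\sigma^2rq\,h^2$ and $\sigma^2mq(rT/\kappa_1^2)^2$ are at most $4\delta^3S_r$. The inequality $(x+y)^2\leq(1+\delta)x^2+2y^2/\delta$ then yields
$$ \sigma^2mq\,h^2\leq(1+C\delta)\sigma^2(m-r)q\,g_r(0)^2+C\delta^2S_r. $$
With~\eqref{eq_sum}, this proves the lower bound in~\eqref{eq_main}.

For arbitrary variances, \eqref{eq_sum} gives $R_r\geq S_r$, and~\eqref{eq_noise} with $r=0$ gives
\begin{equation}
\label{eq_zero}
\mathcal{R}(0)\geq\frac{\alpha^2\sigma^2mq}{25}\Biggl(\sum_{j=1}^k\frac{T}{\kappa_j^2+Tn}\Biggr)^2.
\end{equation}
Finally, the matrices $XB$ of rank at most $r$ include a linear space of dimension $r\max(m,q)$. The minimax risk for a Gaussian mean in that space is $\sigma^2r\max(m,q)$, so $R_r\geq\sigma^2rn/2$. These three bounds imply~\eqref{eq_all}. $\square$

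\medskip

\noindent\textit{Proof of Theorem~\ref{thm_geweke}.}
Let $\kappa=T/\gamma$, $x=n+\kappa^2/\sigma^2$ and $J=k^2t^2mq$. By Theorem~\ref{thm_main},
\begin{equation}
\label{eq_x}
R_r\gtrsim\sigma^2(rx+J/x^2)
\end{equation}
for every $\gamma$, and the reverse inequality holds when $\kappa^2\geq16\bar\sigma^2n$. On $(0,\infty)$, the function $rx+J/x^2$ is minimal at $x_*=(2J/r)^{1/3}$, where it equals $3\cdot2^{-2/3}(r^2J)^{1/3}$. As $x\geq n$, this gives the lower bound in the first claim. The choice $\kappa^2=\max(16\bar\sigma^2n,\sigma^2x_*)$ gives the upper bound.

In the setting of the second claim, $x_*/n\to\infty$. The choice $\kappa^2=\sigma^2x_*$ in~\eqref{eq_main} gives the asymptotic upper bound. By~\eqref{eq_x}, any $\gamma$ that does at least as well has $x\gtrsim x_*$, and hence $\delta\to0$. The lower bound in~\eqref{eq_main} then gives the same constant.

Let now $1\leq t\leq2$. We apply~\eqref{eq_beta}, \eqref{eq_trace} and Jensen's inequality at $B=0$:
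$$ D_r\geq Tm\,\E\Ep\,\Tr H\geq\alpha Tmq\,g_0(\E\|\mathcal{E}\|^2)\gtrsim\sigma^2kmq/x. $$
As $D_r\geq R_r$, we get $D_r\gtrsim\sigma^2(rx+kmq/x)$. By~\eqref{eq_draw}, the reverse inequality holds when $\kappa^2\geq16\bar\sigma^2n$. Minimizing in $x$ proves the last claim. $\square$

\medskip

\noindent\textit{Proof of Theorem~\ref{thm_adapt}.}
(a) Let $\kappa_j^2=\kappa^2=16\bar\sigma^2nL$. Then $\delta\leq1/16$. Since $k^2t^2mq\leq n^3L^3$, we have $mq\,h^2\leq nL$. So~\eqref{eq_main} gives $R_r\lesssim L\sigma^2rn$ for $1\leq r\leq k$.

Let now $k=\min(m,q)$, and let $B$ be arbitrary. Let $P$ project on the right singular vectors of $XB$ whose singular values exceed $\kappa/(4+4u)$, and let $r\leq k$ be its rank. Inequalities~\eqref{eq_AQ}, \eqref{eq_P} and~\eqref{eq_Q} hold for any $B$. By~\eqref{eq_AQ},
$$ \zeta\leq\frac\kappa4+\bar\sigma\max_i\|G_i\|,\qquad
w\|AQ\|_F\leq(1+u)\|XBQ\|_F+w\bar\sigma\sum_i\omega_i\|G_i\|_F. $$
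Thus $\E\zeta^4\leq C\kappa^4$. With probability at least $1-3e^{-n}$ we have $\zeta\leq(1/4+1/\sqrt2)\kappa$, and then $w\leq Ch$. We treat the complement as before. Combining~\eqref{eq_c}, \eqref{eq_P} and~\eqref{eq_Q}, we find
\begin{align*}
\mathcal{R}(B)&\lesssim r\kappa^2+\|XBQ\|_F^2+\sigma^2mq\,h^2+\sigma^2\\
&\lesssim\sum_j\min\bigl(s_j(XB)^2,\kappa^2\bigr)+\sigma^2nL.
\end{align*}
By the Eckart--Young theorem, the last sum equals $\inf_{B'}\{\|XB'-XB\|_F^2+\kappa^2\rank(B')\}$.

(b) Let $B^*$ be the matrix of~\eqref{eq_finite} with $r=k$ and $\theta=\sigma\sqrt{nL}$. Denote by $\Lambda\geq1$ the maximum in the statement. By~\eqref{eq_finite},
$$ \frac1k\sum_{j=1}^k\min(\kappa_j,\theta)\leq2\sigma\sqrt{\Lambda n}+6\sigma\sqrt{n/L}\leq8\sigma\sqrt{\Lambda n}. $$
So at least $k/2$ indices satisfy $\min(\kappa_j,\theta)\leq16\sigma\sqrt{\Lambda n}$. If $\Lambda\geq L/256$, there is nothing to prove. Otherwise $\theta>16\sigma\sqrt{\Lambda n}$, and these indices satisfy $\kappa_j^2\leq256\Lambda\sigma^2n$. Then~\eqref{eq_zero} gives
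$$ \Lambda\sigma^2n\geq\mathcal{R}(0)\gtrsim\frac{\sigma^2k^2t^2mq}{\Lambda^2n^2}, $$
that is, $\Lambda\gtrsim L-1$. As $\Lambda\geq1$, we get $\Lambda\gtrsim L$.

Finally, (a), (b) and the bound $R_r\geq\sigma^2rn/2$ together give~\eqref{eq_adapt}. $\square$

\section{Conclusion}

Under a Gaussian factor prior with fixed variances, the posterior mean tolerates many more superfluous factors than a posterior draw does. For well-conditioned designs, and $t$ of order one, it can adapt to all ranks exactly when the larger dimension is at least of the order of the smaller one to the power $3/2$. For square matrices, the hierarchical prior studied in~\cite{Alquier} improves on every choice of fixed variances by a power of the dimension.

Our upper bounds use the fact that all columns of $Y$ share the same design, and our choice of the variances uses $\sigma$. We do not know whether similar thresholds hold in matrix completion, or when the noise level also receives a prior.

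\end{document}
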